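\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\R{{\mathbb R}}
\def\ind{{\mathbf 1}}
\def\var{\operatorname{var}}
\def\PW{\mathrm{PW}}
\def\cH{{\cal H}}

\title{Estimation of Gaussian Signals without Dither:\\ Precision Indifference and a Critical SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian signal with bounded spectral density is sampled at rate $N$ in additive independent Gaussian noise. Every sample passes through the same quantizer with finitely many thresholds, for instance the sign, and no dither is added. We compare the minimum mean-squared error with that of unquantized samples as $N\to\infty$. If the signal is bandlimited, the ratio of the two errors has a finite limit at \textit{every} signal-to-noise ratio (SNR), and we identify this limit exactly. The corresponding statement is false for a single Gaussian constant. For the sign quantizer, the limit grows exponentially with the SNR for a flat lowpass spectrum, but only polynomially if the band excludes a neighborhood of zero frequency. If instead the spectral density has a monotone tail of index $\alpha\in(1,\infty]$, there is a critical SNR $(1-1/\alpha)^{-1}$, the same for all quantizers. Below it, the ratio converges to a negative moment of the Fisher information. Above it, the ratio diverges. Among these signals, precision indifference without dither therefore holds at all SNRs exactly for the bandlimited ones.
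\end{abstract}

\begin{IEEEkeywords}
bandlimited signals, Gaussian processes, estimation, quantization, dither
\end{IEEEkeywords}

\section{Introduction}

Consider a signal observed by a dense array of identical sensors, each of which adds its own Gaussian noise and then quantizes coarsely. Kumar and Prabhakaran~\cite{KP} showed that one-bit sensors estimate a bounded bandlimited signal with mean-squared error $O(1/N)$, where $N$ is the oversampling ratio. Perfect samples give the same order, and they named this the \textit{precision indifference} principle. Their scheme adds dither whenever the noise is weak relative to the signal. They asked whether the dither can be avoided, and which other classes of signals obey the principle.

We study both questions for stationary Gaussian signals, and find that the answer to each depends on the other. The obstacle is overload. If the noise variance is $\sigma^2$, a quantized sample taken at a large amplitude $x$ carries Fisher information of roughly $\exp(-x^2/2\sigma^2)$. For a bounded signal this quantity is bounded below. For a Gaussian signal of power $P$, its reciprocal has infinite mean once the SNR $\rho=P/\sigma^2$ exceeds one. Indeed, a Gaussian constant cannot be estimated from $N$ noisy signs with error smaller than $N^{-1/\rho+o(1)}$. A bandlimited signal has $N$ samples per degree of freedom, so one would expect the principle to fail above $0$~dB. It does not fail, and the band limit is the reason.

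\textit{Precision indifference without dither:} Fix a quantizer with finitely many thresholds and a stationary Gaussian signal with bounded spectral density. If the signal is bandlimited, the ratio of the optimal quantized distortion to the optimal unquantized distortion converges to a finite constant as $N\to\infty$, for every $\rho$. If the spectral density has a monotone tail of index $\alpha\in(1,\infty]$ (Definition~\ref{def:classes}), the ratio converges to a finite constant for $\rho<(1-1/\alpha)^{-1}$ and diverges for $\rho>(1-1/\alpha)^{-1}$.

Both constants are determined. The second class contains all rational and Mat\'ern spectra, and also spectra such as $e^{-\omega^2}$, for which $\alpha=\infty$. So even a signal with entire sample paths loses the principle above $0$~dB. We also find the decay exponent of the distortion above the critical SNR, for tails in this class that are slower or faster than every exponential. Finally, for the sign quantizer we show that the bandlimited constant is exponential in $\rho$ for a flat lowpass signal and polynomial in $\rho$ for a bandpass signal.

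\textit{Prior art:} Reconstruction of bounded signals from dithered signs was studied by Masry~\cite{Masry} and by Wang and Ishwar~\cite{WI}. The result of~\cite{KP} was extended to images in~\cite{KK}, where the undithered case is again left open. For a scalar parameter, the loss caused by a fixed threshold and the benefit of dither are well understood~\cite{PWO,KD}; the best one-bit loss factor is $\pi/2$. Bayesian Cram\'er--Rao bounds~\cite{SKMN} and conditional-mean estimators~\cite{FKU} have been studied for finite-dimensional one-bit models. For a fixed smooth signal of bounded range, it is known that the inverse Fisher information acts as a local noise variance~\cite{GN}. Contraction rates for binary regression with Gaussian priors, also for a fixed signal, appear in~\cite{VZ}. Fixed-signal results do not control the average over a Gaussian signal, which can be dominated by rare overloads.

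Two ideas are borrowed from harmonic analysis. Combining the Poisson integral with Jensen's inequality is a classical route to the Logvinenko--Sereda theorem~\cite{HJ}; we apply it to a random weight. Testing a highpass function against a lowpass function with matching signs is the classical way to show that it oscillates; see~\cite{EN} for the history and~\cite{Logan} for noiseless zero-crossing representations. To our knowledge, the absence of a critical SNR for bandlimited signals and its location for other signals have not been established before.

\textit{Notation:} The Fourier transform of $h$ is $\tilde h(\omega)=\int h(t)e^{-j\omega t}dt$. For a bounded symmetric set $\Omega$ of measure $|\Omega|$, $\PW_\Omega$ is the space of real square-integrable functions whose transform vanishes off $\Omega$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi$ is a standard normal variable. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

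\textit{Organization:} Sec.~\ref{sec:form} sets up the model, and Sec.~\ref{sec:back} collects the tools. Sec.~\ref{sec:est} develops the results, ending with Theorem~\ref{thm:main}. Sec.~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\section{Problem formulation}
\label{sec:form}

Let $X(t)$, $t\in\R$, be a real zero-mean stationary Gaussian process with
\[
\E X(t)X(0)=\frac1{2\pi}\int S(\omega)e^{j\omega t}d\omega ,\qquad P:=\E X(0)^2>0,\qquad \Omega:=\{\omega:S(\omega)>0\}.
\]

\begin{definition}
\label{def:classes}
Let $S$ be bounded. The signal is \textit{bandlimited} if $\Omega\subset[-b,b]$ for some $b<\infty$. It has \textit{tail index} $\alpha\in(1,\infty]$ if $S(\omega)$ is positive and nonincreasing for large $\omega$, and
\[
\lim_{\omega\to\infty}S(u\omega)/S(\omega)=u^{-\alpha}\quad\mbox{for every }u>1 .
\]
In that case put $\gamma:=1-1/\alpha\in(0,1]$. For $\alpha=\infty$, $u^{\alpha}$ means $0$ if $u<1$ and $\infty$ if $u>1$.
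\end{definition}

Only these two classes are considered. In both,
\begin{equation}
S(\omega)\le C(1+|\omega|)^{-\beta}\quad\mbox{for some }\beta\in(1,2],
\label{eq:beta}
\end{equation}
so $X$ may be taken to have continuous paths.

The noisy samples are $Y_n=X(n/N)+W_n$, $n\in\mathbb Z$. The $W_n$ are i.i.d.\ ${\cal N}(0,\sigma^2)$ and independent of $X$, with $\sigma>0$, and $\rho=P/\sigma^2$. When $b=\pi$, the rate $N$ is the oversampling ratio. A quantizer $Q$ is given by a finite nonempty set of thresholds that does not depend on $n$ or $N$. Its output $Z_n=Q(Y_n)$ is the cell (interval) containing $Y_n$. The \textit{sign quantizer} has the single threshold $0$. With $Z=(Z_n)_{n\in\mathbb Z}$ and $Y=(Y_n)_{n\in\mathbb Z}$, the optimal distortions are
\[
D_Q(N):=\sup_t\E\var(X(t)\mid Z),\qquad D_\infty(N):=\sup_t\E\var(X(t)\mid Y).
\]
Unlike in~\cite{KP}, the expectation includes the signal. Clearly $D_Q\ge D_\infty$. We say that \textit{precision indifference holds} if $D_Q(N)/D_\infty(N)$ stays bounded as $N\to\infty$.

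By stationarity, estimating $X(t)$ is the same as estimating $X(0)$ from a shifted grid. We therefore take the sampling times to be $t_n=\theta_N+n/N$ and study $\E\var(X(0)\mid Z)$. Every statement below holds for an arbitrary sequence of offsets $\theta_N$, which accounts for the supremum over $t$.

\section{Background}
\label{sec:back}

The reproducing kernel Hilbert space $\cH_S$ of $X$ consists of the real functions $h$ with $\tilde h=0$ off $\Omega$ and
\[
\|h\|_S^2:=\frac1{2\pi}\int_\Omega|\tilde h(\omega)|^2/S(\omega)\,d\omega<\infty .
\]
Note that $h(0)^2\le P\|h\|_S^2$. The following known facts will be used.

\begin{itemize}
\item[(F1)] \textit{Brascamp--Lieb}~\cite{BL}. If a random vector $x$ has density proportional to $e^{-\psi}$, with $\psi$ smooth and $\nabla^2\psi$ positive definite, then $\var(a^Tx)\le\E[a^T(\nabla^2\psi(x))^{-1}a]$.
\item[(F2)] \textit{Van Trees}~\cite{GL}. If $\Theta\sim{\cal N}(0,1/J_0)$ and a smooth model has Fisher information $J(\Theta)$, every estimate of $\Theta$ has mean-squared error at least $1/(J_0+\E J(\Theta))$.
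\item[(F3)] \textit{Entire functions}~\cite{Boas}. If $h\in\PW_{[-b,b]}$ and $v\neq0$, then
\[
\log|h(u+jv)|\le b|v|+\frac1\pi\int\frac{|v|\log|h(s)|}{(s-u)^2+v^2}\,ds .
\]
If $f$ is integrable with spectrum in $[-b,b]$, then $\|f'\|_1\le b\|f\|_1$.
\item[(F4)] \textit{Gaussian measures}~\cite{Lif,Royen}. For a bounded interval $T$ and $\lambda<1/(2P)$, $\E\exp(\lambda\max_TX^2)<\infty$. For closed symmetric convex sets $A,A'$ of paths and $f\in\cH_S$,
\[
\Pr(X-f\in A)\ge e^{-\|f\|_S^2/2}\,\Pr(X\in A),\qquad \Pr(X\in A\cap A')\ge\Pr(X\in A)\Pr(X\in A').
\]
\item[(F5)] \textit{Potter's bound}~\cite{BGT}. Suppose $m$ is positive and measurable, and $m(\lambda x)/m(x)\to\lambda^{-\gamma}$ as $x\to\infty$ for all $\lambda>0$. Then $m(x)=x^{-\gamma+o(1)}$. For each $p>\gamma$ there is $x_0$ such that $m(x')\le2(x/x')^pm(x)$ whenever $x_0\le x'\le x$.
\end{itemize}

Let $p(z|x)=\Pr(Q(x+\sigma\xi)=z)$. The observed information and the Fisher information of one sample are
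\[
H(x,z):=-\partial_x^2\log p(z|x),\qquad I(x):=\sum_zp(z|x)H(x,z).
\]
Both are continuous in $x$. For the sign quantizer, $\sigma^2I(x)=\eta(x/\sigma)$, where
\begin{equation}
\eta(u)=\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)},\qquad \eta(0)=\frac2\pi,\qquad \eta(u)\sim|u|\varphi(u)\ \mbox{ as }|u|\to\infty .
\label{eq:eta}
\end{equation}

\begin{lemma}
\label{lem:info}
For every $\delta\in(0,1]$ there are $c_\delta,C_\delta>0$ such that, for all $x$ and $z$,
\[
c_\delta e^{-(1+\delta)x^2/2\sigma^2}\le H(x,z)\le\sigma^{-2},\qquad I(x)\le C_\delta e^{-(1-\delta)x^2/2\sigma^2}.
\]
For the sign quantizer, $\sigma^2c_\delta$ can be chosen to depend on $\delta$ only.
\end{lemma}

\begin{IEEEproof}
The event $Q(x+\sigma\xi)=z$ confines $\xi$ to an interval $[u_1,u_2]$. Let $\bar u$ be the conditional mean of $\xi$. Differentiation and an integration by parts give
\[
\sigma^2H(x,z)=1-\var(\xi\mid u_1\le\xi\le u_2)=\frac{(u_2-\bar u)\varphi(u_2)+(\bar u-u_1)\varphi(u_1)}{p(z|x)},
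\]
where an infinite endpoint contributes zero. Hence $0<\sigma^2H\le1$. As $x$ moves away from the cell, the conditional variance tends to zero and $\sigma^2H\to1$. If $x$ lies inside an unbounded cell, at distance $\sigma u$ from its endpoint, then $\sigma^2H\sim u\varphi(u)$ as $u\to\infty$, and the other cells have total probability $\Phi(-u)$. Both bounds follow, and the last claim follows by scaling.
\end{IEEEproof}

The lemma gives a lower bound on the information available near time $t$:
\begin{equation}
w(t):=c_\delta\exp\Big(-\frac{(1+\delta)X^*(t)^2}{2\sigma^2}\Big),\qquad X^*(t):=\max_{|s-t|\le1}|X(s)| .
\label{eq:w}
\end{equation}
We take $\delta=1$ in (\ref{eq:w}) unless stated otherwise. Note that $w(t)\le I(X(t))\le\sigma^{-2}$.

\section{Estimation of Gaussian signals}
\label{sec:est}

\subsection{Estimation with perfect samples}

For a signal with tail index $\alpha$ and large $x$, define
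\[
V(x):=\sup\{\omega:S(\omega)\ge1/x\},\qquad m(x):=\frac{V(x)}x,\qquad d_\alpha:=\frac1{2\pi}\int\frac{du}{1+|u|^\alpha}.
\]
Thus $V(N)$ is the effective bandwidth at rate $N$. We will see that $m(N)=N^{-\gamma+o(1)}$.

\begin{proposition}[Unquantized benchmark]
\label{prop:perfect}
For a bandlimited signal, $D_\infty(N)\sim\sigma^2|\Omega|/(2\pi N)$. For a signal with tail index $\alpha$, $D_\infty(N)\sim d_\alpha\sigma^{2\gamma}m(N)$.
\end{proposition}

\begin{IEEEproof}
These are the classical asymptotics of Wiener smoothing. They also follow from Appendices~\ref{ap:bl} and~\ref{ap:tail} applied to the Gaussian likelihood. In that case $H\equiv I\equiv w\equiv\sigma^{-2}$, and no condition on $\rho$ arises.
\end{IEEEproof}

\subsection{Reduction to a weighted sampling problem}

The conditional mean of $X(0)$ given $Z$ is nonlinear in the data. The next two lemmas bound its error on both sides by the errors of linear problems in which the noise level depends on the signal.

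\begin{lemma}[Upper bound]
\label{lem:upper}
For large $N$ there are random weights $J_N(t)$ with $w(t)\le J_N(t)\le\sigma^{-2}$, for every $\delta$ in (\ref{eq:w}), such that
\begin{equation}
\E[1/J_N(s_N)\mid X]\to1/I(X(s))\quad\mbox{whenever }s_N\to s,
\label{eq:lln}
\end{equation}
and
\[
\E\var(X(0)\mid Z)\le(1+o(1))\,\E U_N,\qquad U_N:=\sup_{0\ne h\in\cH_S}\frac{h(0)^2}{\|h\|_S^2+N\int h^2J_N}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:upper}.
\end{IEEEproof}

\begin{lemma}[Lower bound]
\label{lem:lower}
Write $X=X_1+X_2$, with independent Gaussian parts having spectral densities $S_1$ and $S_2$. Put $v=\E X_2(0)^2$, $I_v(x)=\E I(x+\sqrt v\,\xi)$, and $G_N=\E[\var(X(0)\mid Z,X_1)\mid X_1]$. Then $\E\var(X(0)\mid Z)\ge\E G_N$. For each nonzero $h\in\cH_{S_2}$, almost surely,
\begin{equation}
G_N\ge\frac{h(0)^2}{\|h\|_{S_2}^2+\sum_nh(t_n)^2I_v(X_1(t_n))}.
\label{eq:lower}
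\end{equation}
\end{lemma}

\begin{IEEEproof}
Side information cannot increase the optimal error, which gives the first claim. Decompose $X_2=\Theta h+X_2'$, where $\Theta\sim{\cal N}(0,\|h\|_{S_2}^{-2})$ is independent of $X_2'$. Reveal $X_2'$ as well. Then $X(0)$ is $\Theta h(0)$ plus a known quantity. Any finite set of samples has Fisher information at most $\sum_nh(t_n)^2I(X(t_n))$ about $\Theta$. Apply (F2), and average over $X_2'$ using the convexity of $1/x$. Martingale convergence extends the bound to the set of all samples.
\end{IEEEproof}

\subsection{Estimation of bandlimited signals with quantized samples}

For a positive bounded weight $f$, define
\begin{equation}
\Lambda[f]:=\sup_{0\ne h\in\PW_\Omega}\frac{h(0)^2}{\int h(t)^2f(t)\,dt},\qquad \Lambda:=\Lambda[I(X(\cdot))].
\label{eq:Lambda}
\end{equation}
The supremum may be taken over any countable dense set. The random variable $\Lambda$ is the Cram\'er--Rao bound for $X(0)$ along the realized path, normalized by the sampling rate.

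The next lemma explains why $\E\Lambda$ is finite even when $\E[1/I(X(0))]$ is not. A bandlimited function cannot be confined to an overloaded stretch. As a result, what matters is the \textit{geometric} mean of the information over a long window.

\begin{lemma}[Geometric mean of the information]
\label{lem:geo}
Suppose that $S_*:=\sup_\omega(1+\omega^2)S(\omega)$ and $P_*:=\E[X(0)^2+X'(0)^2]$ are finite, and put $y=32S_*/\sigma^2$. For every $b>0$ there is a positive process $B(t)$, determined by $X$ and jointly stationary with it, such that
\begin{equation}
\E B(0)^2\le c_1^{-2}\exp(4by+16P_*/\sigma^2)
\label{eq:Bmoment}
\end{equation}
and, almost surely, for all $h\in\PW_{[-b,b]}$,
\begin{equation}
h(0)^2\le\frac{B(0)}y\int h^2w,\qquad \int\frac{h^2}B\le\int h^2w .
\label{eq:B}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mu(s)$ be the average of the Poisson kernel in (F3) over the disc $|u+jv|\le y$. It is a probability density. Integrating first in $u$ shows that $\mu\le2y/(\pi y^2)\le1/y$. Since $\log|h|$ is subharmonic, (F3) gives
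\[
\log h(t)^2\le2by+\int\mu(s-t)\log h(s)^2\,ds .
\]
Write $\log h^2=\log(h^2w)+\log(1/w)$, and apply Jensen's inequality to the first term. This yields
\[
h(t)^2\le B(t)\int\mu(s-t)h(s)^2w(s)\,ds,\qquad B(t):=\exp\Big(2by+\int\mu(s-t)\log\frac1{w(s)}\,ds\Big).
\]
Setting $t=0$ proves the first part of (\ref{eq:B}). Dividing by $B(t)$ and integrating proves the second.

Next, $X^*(t)^2\le2\int_{t-1}^{t+1}(X^2+X'^2)$. Let $\nu$ be the convolution of $\mu$ with the uniform density on $[-1,1]$. Then
\[
B(0)^2\le c_1^{-2}\exp(4by+8q/\sigma^2),\qquad q:=\int\nu\,(X^2+X'^2).
\]
The Gaussian quadratic form $q$ has the law of $\sum_i\lambda_i\xi_i^2$, with independent standard normal $\xi_i$. Here $\sum_i\lambda_i=P_*$, and
\[
\max_i\lambda_i=\sup_{\|h\|_S=1}\int\nu\,(h^2+h'^2)\le\frac{S_*}y=\frac{\sigma^2}{32}.
\]
Since $\E e^{x\xi^2}=(1-2x)^{-1/2}\le e^{2x}$ for $0\le x\le1/4$, (\ref{eq:Bmoment}) follows.
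\end{IEEEproof}

\begin{proposition}[Exact distortion at every SNR]
\label{prop:bl}
For a bandlimited signal, any quantizer, and any $\sigma>0$,
\[
\lim_{N\to\infty}N D_Q(N)=\E\Lambda<\infty .
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:bl}.
\end{IEEEproof}

The limiting loss due to quantization is therefore
\[
L:=\lim_{N\to\infty}\frac{D_Q(N)}{D_\infty(N)}=\frac{2\pi\,\E\Lambda}{\sigma^2|\Omega|}.
\]
At high SNR, its size depends strongly on whether the signal has low-frequency content.

\begin{proposition}[One-bit loss at high SNR]
\label{prop:snr}
Let $Q$ be the sign quantizer, fix a bandlimited $S$, and let $\sigma$ vary. There are $c,C>0$, depending only on $S$, such that the following hold for all sufficiently large $\rho$.
\begin{itemize}
\item[(i)] $c\sqrt\rho\le L\le e^{C\rho}$.
\item[(ii)] If $S=\ind_{[-\pi,\pi]}$, then $L\ge e^{\rho/40}$.
\item[(iii)] If $S=0$ on $[-a,a]$ for some $a>0$, then $L\le\rho^C$.
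\end{itemize}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:flat} for (i) and (ii), and Appendix~\ref{ap:gap} for (iii).
\end{IEEEproof}

Part (iii) places no restriction on the number of octaves in the band.

\subsection{Estimation of non-bandlimited signals with quantized samples}

Without a band limit, the effective bandwidth $V(N)$ tends to infinity. Estimation becomes local in time, and the information at the point of interest decides the outcome.

\begin{proposition}[Critical SNR]
\label{prop:tail}
For a signal with tail index $\alpha$ and any quantizer,
\[
\liminf_{N\to\infty}\frac{D_Q(N)}{m(N)}\ge d_\alpha\,\E\big[I(X(0))^{-\gamma}\big].
\]
If $\rho<1/\gamma$, the right side is finite and is the limit. If $\rho>1/\gamma$, the right side is infinite. For the sign quantizer it is also infinite at $\rho=1/\gamma$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:tail}.
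\end{IEEEproof}

\begin{proposition}[Decay exponent]
\label{prop:exp}
Consider a signal with tail index $\alpha$, any quantizer, and any $\rho$.
\begin{itemize}
\item[(i)] If $\omega^{-1}\log(1/S(\omega))\to0$ as $\omega\to\infty$, which is automatic for $\alpha<\infty$, then $D_Q(N)=N^{-\min(\gamma,1/\rho)+o(1)}$.
\item[(ii)] If $\omega^{-1}\log(1/S(\omega))\to\infty$, then $D_Q(N)=N^{-1+o(1)}$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:exp}.
\end{IEEEproof}

Dividing the limits in Propositions~\ref{prop:bl} and~\ref{prop:tail} by those in Proposition~\ref{prop:perfect} gives the main result.

\begin{theorem}[Precision indifference without dither]
\label{thm:main}
Let $X$ be a stationary Gaussian signal with bounded spectral density, sampled in independent Gaussian noise at SNR $\rho\in(0,\infty)$. Let $Q$ be a fixed quantizer with finitely many thresholds.
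\begin{itemize}
\item[(a)] If $X$ is bandlimited, then for every $\rho$, with $\Lambda$ as in (\ref{eq:Lambda}),
\[
\lim_{N\to\infty}\frac{D_Q(N)}{D_\infty(N)}=\frac{2\pi\,\E\Lambda}{\sigma^2|\Omega|}<\infty .
\]
\item[(b)] If $X$ has tail index $\alpha\in(1,\infty]$ and $\gamma=1-1/\alpha$, then
\[
\lim_{N\to\infty}\frac{D_Q(N)}{D_\infty(N)}=
\begin{cases}
\E\big[(\sigma^2I(X(0)))^{-\gamma}\big]<\infty,&\rho<1/\gamma,\\
\infty,&\rho>1/\gamma .
\end{cases}
\]
For the sign quantizer, the limit is also infinite at $\rho=1/\gamma$.
\end{itemize}
In particular, a signal in either class of Definition~\ref{def:classes} obeys precision indifference at every SNR if and only if it is bandlimited.
\end{theorem}

\subsection{Remarks on the results obtained}

\subsubsection{Comparison with one degree of freedom}
The principle is explained in~\cite{KP} by analogy with estimating a constant. For Gaussian signals the analogy predicts the wrong answer. Let $\Theta\sim{\cal N}(0,P)$ be observed through $N$ noisy signs, and put $x_N=\sigma\sqrt{2\log N}$. For each $\Theta\in[x_N,x_N+1]$, all the signs are positive with probability at least $1/2$. The prior density on this interval is $N^{-1/\rho+o(1)}$, so the mean-squared error is at least of that order. For $\rho>1$, a bandlimited signal is thus estimated at a strictly faster rate than a constant. Its overloaded stretches are recovered from the surrounding samples.

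\subsubsection{How much dither is needed}
Adding independent Gaussian dither of variance $\sigma_d^2$, unknown to the estimator as in~\cite{KP}, replaces $\sigma^2$ by $\sigma^2+\sigma_d^2$. This changes $D_\infty$ only by a constant factor. For the sign quantizer and tail index $\alpha$, precision indifference therefore holds if and only if $\sigma_d^2>\gamma P-\sigma^2$. A bandlimited signal needs no dither for the order $1/N$, but dither can improve the constant. For the flat lowpass signal, raising the total noise variance to $P$ reduces the loss from $e^{\Theta(\rho)}$ to $O(\rho)$.

\subsubsection{The role of precision}
The critical SNR does not depend on the number or the position of the thresholds. It is $2$ (about $3$~dB) for the Ornstein--Uhlenbeck process, and it decreases to $0$~dB as $\alpha\to\infty$. Above it, no finite number of bits restores the unquantized order. As $\rho\to0$, the one-bit loss in part (b) tends to $(\pi/2)^\gamma$, by (\ref{eq:eta}).

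\section{Conclusions and future work}
\label{sec:conc}

For a bandlimited Gaussian signal, an undithered quantizer loses only a constant factor against perfect samples as the sampling rate grows, whatever the SNR. For a spectrum with tail index $\alpha$, this remains true below the SNR $(1-1/\alpha)^{-1}$ and fails above it.

The results concern the conditional mean at fixed SNR as $N\to\infty$. We have not addressed its efficient computation, or bounds that are uniform in $\sigma$. The sharp exponents in Proposition~\ref{prop:snr} are open. So are the decay exponent for $S(\omega)=e^{-|\omega|}$ at $\rho>1$, which lies between the two cases of Proposition~\ref{prop:exp}, and the behavior of general quantizers exactly at the critical SNR.

\section{Appendix}

\subsection{The posterior variance is bounded by a linear problem}
\label{ap:upper}

Put $H_n=H(X(t_n),Z_n)$. Fix $K$, and represent $X(0)=a^Tx$ and $X(t_n)=a_n^Tx$ for $|n|\le K$, where the coordinates of the standard Gaussian vector $x$ form a basis of the span of these variables. Given $(Z_n)_{|n|\le K}$, the negative log-density of $x$ has Hessian $\mathrm{Id}+\sum_{|n|\le K}H(a_n^Tx,Z_n)a_na_n^T$. Each vector $u$ defines $h(t)=\E[X(t)\,u^Tx]$, with $\|h\|_S=|u|$, $h(0)=a^Tu$, and $h(t_n)=a_n^Tu$. Apply (F1) to the posterior and average over the data:
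\[
\E\var(X(0)\mid Z)\le\E\sup_{h}\frac{h(0)^2}{\|h\|_S^2+\sum_{|n|\le K}H_nh(t_n)^2}.
\]
The suprema are at most $P$, and they decrease to the supremum with the full sum as $K\to\infty$. To see this, normalize the maximizers by $h(0)=1$, take a weak limit in $\cH_S$, and use lower semicontinuity of each truncated denominator. Hence
\begin{equation}
\E\var(X(0)\mid Z)\le\E\sup_{h}\frac{h(0)^2}{\|h\|_S^2+\sum_nH_nh(t_n)^2}.
\label{eq:BLfull}
\end{equation}

Let $M=\lceil\log N\rceil$, and divide the line into blocks $[t_{kM},t_{(k+1)M})$ of length $M/N\le1$. On each block, let $J_N$ be the average of its $M$ values $H_n$. Lemma~\ref{lem:info} gives $w\le J_N\le\sigma^{-2}$. Given $X$, the $H_n$ are independent and bounded, with means $I(X(t_n))$. The weak law of large numbers, continuity of $X$, and the local lower bound on $J_N$ give (\ref{eq:lln}).

For $t$ and $t_n$ in the same block,
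\[
h(t)^2\le(1+1/M)h(t_n)^2+(1+M)(h(t)-h(t_n))^2 .
\]
Multiply by $NH_n/M$, integrate over the block, and sum over $n$:
\begin{equation}
N\int h^2J_N\le\Big(1+\frac1M\Big)\sum_nH_nh(t_n)^2+\frac{2(1+M)}{\sigma^2}\sup_{|s|\le M/N}\sum_n\big(h(t_n+s)-h(t_n)\big)^2 .
\label{eq:block}
\end{equation}
Write $\omega_k=\omega+2\pi Nk$. By Parseval's identity and the Cauchy--Schwarz inequality, the last sum equals
\[
\frac N{2\pi}\int_{-\pi N}^{\pi N}\Big|\sum_k\tilde h(\omega_k)(e^{j\omega_ks}-1)e^{j\omega_k\theta_N}\Big|^2d\omega
\le N\|h\|_S^2\sup_{|\omega|\le\pi N}\sum_k|e^{j\omega_ks}-1|^2S(\omega_k).
\]
By (\ref{eq:beta}), the term $k=0$ is at most $\omega^2s^2S(\omega)\le CM^2N^{-\beta}$, and the other terms add up to at most $CN^{-\beta}$. So the last term of (\ref{eq:block}) is at most $CM^3N^{1-\beta}\|h\|_S^2=o(1)\|h\|_S^2$. Thus, uniformly in $h$,
\[
\|h\|_S^2+N\int h^2J_N\le(1+o(1))\Big(\|h\|_S^2+\sum_nH_nh(t_n)^2\Big).
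\]
Together with (\ref{eq:BLfull}), this proves Lemma~\ref{lem:upper}.

\subsection{The exact distortion of a bandlimited signal}
\label{ap:bl}

Write $i(t)=I(X(t))$. Since $i\ge w$ and $J_N\ge w$, Lemma~\ref{lem:geo} gives
\begin{equation}
\Lambda\le B(0)/y,\qquad NU_N\le B(0)/y .
\label{eq:dom}
\end{equation}
In particular, $\E\Lambda<\infty$.

\textit{Lower bound.} Use Lemma~\ref{lem:lower} with $S_2=\epsilon S$. If $h\in\cH_S$, then $h$ and $h'$ are square-integrable. Therefore $N^{-1}\sum_nh(t_n)^2f(t_n)\to\int h^2f$ for every bounded continuous $f$. Apply (\ref{eq:lower}) to a countable subset of $\cH_S$ that is dense in $\PW_\Omega$. This gives $\liminf_NNG_N\ge\Lambda[I_v(X_1(\cdot))]$ almost surely. The process $X_1$ has the law of $\sqrt{1-\epsilon}\,X$, so Fatou's lemma yields
\[
\liminf_NND_Q(N)\ge\E\Lambda\big[I_{\epsilon P}(\sqrt{1-\epsilon}\,X(\cdot))\big].
\]
As $\epsilon\to0$, the weight converges pointwise and boundedly to $i$. The quotient in (\ref{eq:Lambda}) then converges for each fixed $h$. A second use of Fatou's lemma gives $\liminf_NND_Q(N)\ge\E\Lambda$.

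\textit{Upper bound.} Fix $\epsilon,T>0$. Let $K(s,t)$ be the reproducing kernel of $\PW_\Omega$ for the inner product $\int h_1h_2\,(i+\epsilon)$, which is equivalent to the usual one. The kernel is symmetric and is shifted when $X$ is shifted. It satisfies
\begin{equation}
\int K(0,t)^2(i(t)+\epsilon)\,dt=K(0,0)=\Lambda[i+\epsilon]\le\Lambda .
\label{eq:K}
\end{equation}
Split $K(0,t)(i(t)+\epsilon)=a(t)+r(t)$, where $a(t)=K(0,t)\,i(t)\ind_{[-T,T]}(t)$. Then $h(0)=\int ha+\int hr$. By the Cauchy--Schwarz inequality and the second part of (\ref{eq:B}),
\[
(NU_N)^{1/2}\le\Big(\int a^2/J_N\Big)^{1/2}+\Big(\int r^2B\Big)^{1/2}.
\]
On $[-T,T]$ the weight $w$ is bounded below. So (\ref{eq:lln}) and (\ref{eq:K}) give $\E[\int a^2/J_N\mid X]\to\int a^2/i\le\Lambda$. Minkowski's inequality and the reverse Fatou lemma, which applies by (\ref{eq:dom}), now yield
\begin{equation}
\limsup_N(N\,\E U_N)^{1/2}\le(\E\Lambda)^{1/2}+\Big(\E\int r^2B\Big)^{1/2}.
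\label{eq:resid}
\end{equation}

By stationarity and symmetry, $\E[K(0,t)^2B(t)]=\E[K(0,-t)^2B(0)]$. Using (\ref{eq:K}) and (\ref{eq:dom}),
\[
\E\int K(0,t)^2B(t)\,dt=\E\Big[B(0)\int K(0,t)^2dt\Big]\le\frac{\E B(0)^2}{\epsilon y}<\infty .
\]
As $T\to\infty$, $r(t)\to\epsilon K(0,t)$, while $|r(t)|\le(\sigma^{-2}+\epsilon)|K(0,t)|$. By dominated convergence, the limit of $\E\int r^2B$ is at most $\epsilon\,\E B(0)^2/y$. Let $T\to\infty$ and then $\epsilon\to0$ in (\ref{eq:resid}). Lemma~\ref{lem:upper} completes the proof of Proposition~\ref{prop:bl}.

\subsection{The loss is exponential for a flat lowpass spectrum}
\label{ap:flat}

\textit{Part (i).} The upper bound follows from (\ref{eq:Bmoment}) and (\ref{eq:dom}), because $y$ and $c_1$ are both proportional to $\rho$. For the lower bound, take $\tilde h=\ind_\Omega$ in (\ref{eq:Lambda}) and apply Jensen's inequality. This gives $L\ge1/\E\eta(\sqrt\rho\,\xi)\ge c\sqrt\rho$, since $\eta$ is integrable.

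\textit{Part (ii).} Here $P=1$, $\rho=\sigma^{-2}$, and $\|\cdot\|_S$ is the usual $L^2$ norm. We first bound the probability of a long overload. By Rice's formula~\cite{CL}, $X$ has on average $e^{-u^2/2}/(2\sqrt3)$ upcrossings of level $u$ per unit time. Hence
\[
\Pr\Big(\max_{[0,1]}|X|\le\tfrac32\Big)\ge1-2\Phi(-\tfrac32)-e^{-9/8}/\sqrt3>0.67>e^{-1/2}.
\]
Let $f$ be $2(1+T^{-1/3})$ times the convolution of $\ind_{[-T-\sqrt T,\,T+\sqrt T]}$ with the unit-mass Fej\'er kernel of bandwidth $\pi$. For large $T$ we have $f\ge2$ on $[-T,T]$ and $\|f\|_S^2\le(8+o(1))T$. Both inequalities in (F4) give
\[
\Pr\big(X\ge\tfrac12\mbox{ on }[-T,T]\big)\ge\Pr\big(|X-f|\le\tfrac32\mbox{ on }[-T,T]\big)\ge e^{-(5+o(1))T}.
\]

On this event, $I(X(t))\le e^{-(1+o(1))\rho/8}$ for $|t|\le T$, by (\ref{eq:eta}). Use the test function
\[
h(t)=\frac{\sin(\pi\sqrt{t^2-T^2})}{\pi\sqrt{t^2-T^2}}\in\PW_{[-\pi,\pi]} .
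\]
It satisfies $|h|\le h(0)=\sinh(\pi T)/(\pi T)$ and $\int_{|t|>T}h^2\le4/\pi$. Choose $T=\rho/(16\pi)$, so that $h(0)^2=e^{(1+o(1))\rho/8}$. Then $\Lambda\ge e^{(1+o(1))\rho/8}$ on the event, and
\[
L=\rho\,\E\Lambda\ge\exp\Big(\Big(\frac18-\frac5{16\pi}+o(1)\Big)\rho\Big).
\]
Since $1/8-5/(16\pi)>1/40$, part (ii) follows.

\subsection{The loss is polynomial for a bandpass spectrum}
\label{ap:gap}

Let $\sigma\le1$. In this subsection, constants depend only on $S$. Define
\[
A(s):=1+\sup_t\frac{|X(t)|+|X'(t)|}{1+|t-s|},\qquad A:=A(0).
\]
Then $A(s)\le(1+|s|)A$. Applying (F4) to $X$ and $X'$ on unit intervals shows that $A$ has finite moments of all orders. We will prove that, almost surely,
\begin{equation}
h(0)^2\le C(A/\sigma)^C\int_{\{|X|\le\sigma\}}h^2\qquad\mbox{for all }h\in\PW_{[-b,b]}.
\label{eq:gap}
\end{equation}
Since $I(x)\ge c$ for $|x|\le\sigma$, this gives $\E\Lambda\le C\sigma^{-C}$, and hence part (iii).

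\textit{Step 1: every window contains many places where $|X|\le\sigma$.} Fix $s\in\R$, and set
\[
M=\lceil M_0+2\log(A(s)/\sigma)\rceil,\qquad T=32M/a .
\]
Choose the constant $M_0$ so large that always $M\ge5$, $T\ge1$, $e^{-M}\le1/(32b)$, and
\begin{equation}
256A(s)Te^{-M}<\sigma .
\label{eq:M}
\end{equation}
Move the origin to $s$. Divide $[-T,T]$ into closed cells of equal length $\ell\in[1/(16b),1/(8b)]$. Call a cell \textit{low} if $|X|\le\sigma/2$ somewhere in it, and \textit{high} otherwise. We claim that more than $M/2$ cells are low.

Suppose not. Adjacent high cells carry the same sign of $X$. So there is a monic polynomial $q$, with a simple or double root at the center of each low cell and no other roots, such that $Xq$ has one sign on all high cells. Its degree $d$ is at most $M$. Put
\[
k(t)=q(t)\Big(\frac{\sin\kappa t}{\kappa t}\Big)^{2M},\qquad\kappa=\frac a{2M}=\frac{16}T .
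\]
The spectrum of $k$ lies in $[-a,a]$. Thus $u\mapsto\int X(u+t)k(t)\,dt$ is a continuous process of variance zero. Only countably many $k$ can arise, so almost surely $\int Xk=0$ for all of them and all origins $s$.

A monic polynomial of degree $d$ satisfies $\int_{-r}^r|q|\ge2r(r/2)^d$~\cite{Ach}. Taking $r=T/16$ and using $\sin^21>0.7$,
\[
\|k\|_1\ge0.7^M\,(T/8)(T/32)^d .
\]
For $|t|>T$ we have $|k(t)|\le(2|t|)^d(T/16|t|)^{2M}$. Therefore
\begin{equation}
\int_{|t|>T}|k(t)|\frac{|t|}T\,dt\le2T(2T)^d\,256^{-M}\le16\Big(\frac{64}{0.7\cdot256}\Big)^M\|k\|_1\le16e^{-M}\|k\|_1 .
\label{eq:ktail}
\end{equation}

Let $F$ be either $k$ or $Xk$. The path $X$ grows at most linearly, and almost surely its spectrum lies in $[-b,b]$. So $F$ is integrable with spectrum in $[-2b,2b]$. It vanishes somewhere in every low cell, and (F3) gives
\begin{equation}
\int_{\rm low}|F|\le\ell\|F'\|_1\le\tfrac14\|F\|_1 .
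\label{eq:low}
\end{equation}
Write $E_{\rm high}$, $E_{\rm low}$ and $E_{\rm out}$ for the integrals of $|Xk|$ over the high cells, the low cells, and $\{|t|>T\}$. Since $\int Xk=0$ and $Xk$ has one sign on the high cells, $E_{\rm high}\le E_{\rm low}+E_{\rm out}$. By (\ref{eq:low}), $E_{\rm low}\le(E_{\rm high}+E_{\rm out})/3$. Hence $E_{\rm high}\le2E_{\rm out}$. On the other hand, (\ref{eq:M}), (\ref{eq:ktail}), and (\ref{eq:low}) with $F=k$ give
\[
E_{\rm high}\ge\frac\sigma2\Big(\frac34-16e^{-M}\Big)\|k\|_1\ge\frac\sigma4\|k\|_1,\qquad
E_{\rm out}\le32A(s)Te^{-M}\|k\|_1<\frac\sigma8\|k\|_1 .
\]
This contradiction proves the claim.

On $[-T,T]$ we have $|X'|\le2A(s)T$. By (\ref{eq:M}), each low cell contains an interval of length $e^{-M}$ on which $|X|\le\sigma$. We have thus found $n>M/2$ such intervals, in distinct cells.

\textit{Step 2: a bandlimited function is not small on all these intervals.} Given $h\ne0$, let $s$ maximize $|h(t)|e^{-\sqrt{|t|}}$, and apply Step~1 at $s$. For real $t$ we have $|h(s+t)|\le|h(s)|e^{\sqrt{|t|}}$. The Poisson integral of $\sqrt{|t|}$ at a point $z$ is at most $\sqrt{2|z|}$. By (F3), the function $f(z)=h(s+Tz)/h(s)$ satisfies
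\[
f(0)=1,\qquad\log|f(z)|\le K_0:=2bT+2\sqrt T\le CM\quad\mbox{for }|z|\le2 .
\]
By the Poisson--Jensen formula, $u=K_0-\log|f|$ is, in $|z|<2$, the sum of a nonnegative harmonic function and the Green functions
\[
g(z,\zeta)=\log\Big|\frac{4-\bar\zeta z}{2(z-\zeta)}\Big|
\]
at the zeros $\zeta$ of $f$.

Let $\nu$ be the uniform probability measure on the $n$ intervals, rescaled to lie in $[-1,1]$. We show that $\int u\,d\nu\le Cu(0)$, term by term. For the harmonic part, and for $g(\cdot,\zeta)$ with $|\zeta|\ge3/2$, this is Harnack's inequality. For $|\zeta|<3/2$ we have $g(0,\zeta)\ge\log(4/3)$, and $g(z,\zeta)\le\log(3/|z-\zeta|)$ on $[-1,1]$. Set aside the at most three intervals in the cell nearest to $\zeta$ and its two neighbors. The $i$th nearest remaining interval is at distance at least $i\ell/(2T)$ from $\zeta$. Hence
\[
\int g(z,\zeta)\,d\nu(z)\le\frac3n\big(1+\log(6Te^M)\big)+\frac1n\sum_{i=1}^n\log\frac{6T}{i\ell}\le C,
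\]
because $n>M/2$ and $T=32M/a$. This proves $\int u\,d\nu\le Cu(0)=CK_0$.

It follows that $\int\log|f|\,d\nu\ge-CM$. By Jensen's inequality, $\int f^2d\nu\ge e^{-CM}$, and so $h(s)^2\le e^{CM}\int_{\{|X|\le\sigma\}}h^2$. Finally,
\[
h(0)^2\le e^{-2\sqrt{|s|}}h(s)^2,\qquad e^M\le C\big((1+|s|)A/\sigma\big)^2 .
\]
Since $e^{-2\sqrt{|s|}}(1+|s|)^C$ is bounded, (\ref{eq:gap}) follows.

\subsection{The critical SNR}
\label{ap:tail}

Definition~\ref{def:classes} and monotonicity give $V(x)\to\infty$ and
\begin{equation}
xS(uV(x))\to|u|^{-\alpha}\qquad(|u|\ne0,1).
\label{eq:scale}
\end{equation}
Consequently $V(\lambda x)/V(x)\to\lambda^{1/\alpha}$, and (F5) applies to $m$. Fix $\beta\in(1,\alpha)$. Since $S(2\omega)\le2^{-\beta}S(\omega)$ for large $\omega$, we also have, for large $x$,
\begin{equation}
xS(uV(x))\le C|u|^{-\beta}\quad(|u|>1),\qquad\mbox{and so}\qquad\int_{V(x)}^\infty S\le Cm(x).
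\label{eq:taildom}
\end{equation}
For every $J>0$,
\begin{equation}
\frac1{2\pi}\int\frac{du}{|u|^\alpha+J}=d_\alpha J^{-\gamma}.
\label{eq:dalpha}
\end{equation}
The finiteness and divergence claims in Proposition~\ref{prop:tail} for $\rho\ne1/\gamma$ follow from Lemma~\ref{lem:info}. For the sign quantizer at $\rho=1/\gamma$, (\ref{eq:eta}) shows that the integrand of $\E I(X(0))^{-\gamma}$ has order $|x|^{-\gamma}$, which is not integrable.

\textit{Lower bound.} Use Lemma~\ref{lem:lower} with $S_2=S\ind_{\{|\omega|>\omega_1\}}$. Let $\tilde h_0$ be real, even and smooth, with compact support in $\R\setminus\{0\}$. If $\alpha=\infty$, require also that the support lie in $(-1,1)$. Put $V=V(N)$ and $h(t)=h_0(Vt)$. For large $N$, $h\in\cH_{S_2}$. By (\ref{eq:scale}), and because $V\to\infty$ and $V/N\to0$,
\[
\frac VN\|h\|_{S_2}^2\to\frac1{2\pi}\int\tilde h_0^2\,|u|^\alpha du,\qquad
\frac VN\sum_nh(t_n)^2I_v(X_1(t_n))\to I_v(X_1(0))\int h_0^2 .
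\]
Insert these limits in (\ref{eq:lower}) and optimize over a countable dense family of $h_0$. By (\ref{eq:dalpha}),
\[
\liminf_NG_N/m(N)\ge d_\alpha I_v(X_1(0))^{-\gamma}\quad\mbox{almost surely}.
\]
Here $X_1(0)\sim{\cal N}(0,P-v)$. Apply Fatou's lemma, first as $N\to\infty$ and then as $\omega_1\to\infty$, so that $v\to0$. This proves the lower bound.

\textit{A dominating variable.} Fix $0<p<1/\rho$. Choose $\delta$ in (\ref{eq:w}) with $(1+\delta)p\rho<1$, choose $r>1/p$, and put
\[
\Gamma:=1+\sup_t\frac{(1+|t|)^{-r}}{w(t)} .
\]
Bound the $p$th power of the supremum by a sum over unit intervals. Stationarity and (F4) then give $\E\Gamma^p<\infty$.

Let $\tilde k$ be real, even, smooth, compactly supported, and equal to $1$ near $0$. If $\alpha=\infty$, require $\tilde k=1$ on $[-1,1]$. For $V\ge1$, write $h(0)$ as $\int h(t)Vk(Vt)\,dt$ plus the remainder $\frac1{2\pi}\int\tilde h(\omega)(1-\tilde k(\omega/V))\,d\omega$. The Cauchy--Schwarz inequality gives
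\begin{equation}
U_N\le\frac1{2\pi}\int\big(1-\tilde k(\omega/V)\big)^2S(\omega)\,d\omega+\frac VN\int\frac{k(s)^2}{J_N(s/V)}\,ds ,
\label{eq:kernel}
\end{equation}
where $1/J_N(s/V)\le\Gamma(1+|s|)^r$. This holds path by path, so $k$ and $V$ may depend on $X$.

Fix one $k$ with $\tilde k=1$ on $[-1,1]$, and a large constant $x_0$. If $N/\Gamma\ge x_0$, take $V=V(N/\Gamma)$ and use (\ref{eq:taildom}). This gives
\begin{equation}
U_N\le Cm(N/\Gamma)\ \mbox{ if }N/\Gamma\ge x_0,\qquad U_N\le P\ \mbox{ always}.
\label{eq:UGamma}
\end{equation}

\textit{Upper bound for $\rho<1/\gamma$.} Choose $p\in(\gamma,1/\rho)$. By (F5), both cases of (\ref{eq:UGamma}) give $U_N\le C\Gamma^pm(N)$ for large $N$. Now take $V=V(N)$ in (\ref{eq:kernel}). By (\ref{eq:lln}), (\ref{eq:scale}), (\ref{eq:taildom}) and dominated convergence,
\[
\limsup_N\frac{\E[U_N\mid X]}{m(N)}\le\frac1{2\pi}\int\Big(\big(1-\tilde k(u)\big)^2|u|^{-\alpha}+\frac{\tilde k(u)^2}{J}\Big)du,\qquad J:=I(X(0)).
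\]
For $\alpha=\infty$ the first term is zero. The integrand is minimized by $\tilde k=J/(J+|u|^\alpha)$, with value $1/(J+|u|^\alpha)$. Admissible kernels approach this minimum by cutting off and smoothing. By (\ref{eq:dalpha}), the left side is therefore at most $d_\alpha I(X(0))^{-\gamma}$. The reverse Fatou lemma, with the integrable bound $C\Gamma^p$, and Lemma~\ref{lem:upper} complete the proof of Proposition~\ref{prop:tail}.

\subsection{The decay exponent}
\label{ap:exp}

In both parts, $D_Q\ge D_\infty=N^{-\gamma+o(1)}$.

\textit{Part (i), upper bound.} For $0<p<\min(\gamma,1/\rho)$, (\ref{eq:UGamma}) and (F5) give $U_N\le C(\Gamma/N)^p$. Hence $D_Q(N)\le CN^{-p}$.

\textit{Part (i), lower bound.} It remains to show that $D_Q(N)\ge N^{-1/\rho+o(1)}$. Split the spectrum at a large $\omega_1$ as before, and fix $\delta\in(0,1)$. Lemma~\ref{lem:info} and a Gaussian integral give
\[
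I_v(x)\le C\exp\Big(-\frac{(1-\delta)x^2}{2(\sigma^2+v)}\Big).
\]
Thus $I_v(x)\le C/N$ for $x\ge x_N$, where $x_N^2=2(\sigma^2+v)\log N/(1-\delta)$.

Write $X_1(t)=r_1(t)X_1(0)+R(t)$, with $R$ independent of $X_1(0)$. Choose $\ell>0$ so small that $r_1\ge1-\delta$ on $[-\ell,\ell]$ and $\Pr(\max_{[-\ell,\ell]}|R|\le1)\ge1/2$. The event ${\cal E}=\{X_1\ge x_N\mbox{ on }[-\ell,\ell]\}$ then satisfies
\[
\Pr({\cal E})\ge\frac12\Pr\Big(X_1(0)\ge\frac{x_N+1}{1-\delta}\Big)=N^{-e_1+o(1)},\qquad e_1=\frac{\sigma^2+v}{(1-\delta)^3(P-v)} .
\]
With $M=\lceil\log N\rceil$ and $\kappa=e/\ell$, take
\[
h(t)=\cos(3\kappa Mt)\Big(\frac{\sin\kappa t}{\kappa t}\Big)^M .
\]
Its spectrum lies in $2\kappa M\le|\omega|\le4\kappa M$. For large $N$, the hypothesis on $S$ gives $\|h\|_{S_2}^2\le C/S(4\kappa M)=N^{o(1)}$. Also $h(0)=1$, $|h|\le1$, and $|h(t)|\le e^{-M}\ell/|t|$ for $|t|\ge\ell$. On ${\cal E}$, the sum in (\ref{eq:lower}) is therefore bounded by a constant, and $G_N\ge N^{-o(1)}$. Hence $D_Q(N)\ge N^{-e_1+o(1)}$. As $\delta\to0$ and $\omega_1\to\infty$, $e_1\to1/\rho$.

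\textit{Part (ii).} Here $\gamma=1$, and Lemma~\ref{lem:geo} applies. Use it with $b=\epsilon\log N$, so that $\E B(0)\le CN^{2\epsilon y}$, where $y$ does not depend on $\epsilon$. For large $N$, both $\sup_{|\omega|>b}S$ and $\int_{|\omega|>b}S$ are at most $1/N$. Split $h\in\cH_S$ as $h_1+h_2$, with spectra inside and outside $[-b,b]$. Then $h_2(0)^2$ and $\int h_2^2$ are at most $\|h\|_S^2/N$. Apply (\ref{eq:B}) to $h_1$, and use $w\le J_N\le\sigma^{-2}$:
\[
h(0)^2\le\frac{4B(0)}y\Big(\int h^2J_N+\frac{\|h\|_S^2}{\sigma^2N}\Big)+\frac{2\|h\|_S^2}N .
\]
Thus $U_N\le C(1+B(0))/N$, and $D_Q(N)\le CN^{-1+2\epsilon y}$. Since $\epsilon>0$ is arbitrary, Proposition~\ref{prop:exp} is proved.

\end{document}
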